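# Small Sample Spaces for Nondeterministic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Koller constructed small sample spaces that preserve, up to a relative error, the acceptance probabilities of given deterministic finite automata. We ask whether the automata may be *nondeterministic*. Consider $m$ such automata with $w$ states each, all reading the same $n$ independent random variables in the same order. We give a deterministic sequential algorithm that finds a distribution on at most $m+1$ strings preserving every acceptance probability within a factor of $1\pm\epsilon$. When $n$ and $1/\epsilon$ are polynomial in $w$, its running time is polynomial apart from a factor of $\exp(O(w^{1/3}\log^{5/3}w))$; the subset construction pays $2^w$. To our knowledge, this is the first deterministic algorithm subexponential in $w$ for approximately counting the strings of a given length that a nondeterministic automaton accepts. The algorithm chooses its linear constraints according to the distribution it is reducing, and we show that a fixed family with the same guarantee must have size $2^{\Omega(\sqrt w)}$. We also show that, with randomness and a constant probability of failure, a polynomial-size distribution can be built in logarithmic time on polynomially many processors.

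## 1 Introduction

A randomized algorithm can be derandomized by trying every point of a small sample space, provided that the events in its analysis keep their probabilities. Koller and Megiddo [KM93] treated these requirements as linear equations and obtained small spaces as basic solutions. Karger and Koller [KK94] parallelized the approach for events recognized by deterministic finite automata. Their error is *relative*, so the guarantee is meaningful even for exponentially unlikely events.

Many events assert that a witness exists: some term of a formula is satisfied, or some path of a network survives. The natural recognizer for such an event is a nondeterministic automaton. Can these automata be fooled as well?

The method of [KK94] does not apply as it stands. A deterministic automaton is in one state at a time, so its acceptance probability is a linear function of the probabilities of its $w$ states. A nondeterministic automaton is in a set of states, and what matters is whether this set meets another. That is the probability of a union, and there are $2^w$ unions to preserve.

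### History

Later work on fooling given automata in parallel [MRS01, Siv02, GH25] also deals with deterministic automata. Cheng, Huang and Wu [CHW26] recently gave deterministic logarithmic-depth circuits for relative approximation of $\#\mathrm{SAC}^1$ functions. These include the number of accepting *runs* of an automaton, but that can exceed the number of accepted *strings* by an exponential factor.

Counting the accepted strings of length $n$ is the problem #NFA. It is #P-hard [AJ93]. Quasi-polynomial randomized approximations were found in the 1990s [KSM95], and the first polynomial-time one by Arenas, Croquevielle, Jayaram and Riveros [ACJR21]. Further schemes cover grammars and circuits as well [MdC24, Est26]. All of these are randomized and are presented as sequential algorithms. Fast deterministic algorithms exist for the special case of DNF formulas [GMR13]. For general automata with $n\ge w$, we know of no earlier deterministic approximation in time $2^{o(w)}$.

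Approximating a union from its low-order intersections goes back to Linial and Nisan [LN90], who showed that order about $\sqrt w$ is necessary and sufficient for constant error. The exponent $1/3$ comes from first making the sets small and only then using a polynomial. We take this idea from the agnostic learning algorithm for disjunctions of Diakonikolas, Kane and Ren [DKR25]. Related shrinking steps occur in protocols for disjointness [BFS86, BGK15], and ours has the form of the Kleitman–Winston algorithm [KW82].

### New results

Let $N$ be the length of the input plus $1/\epsilon$. In Section 3 we construct, deterministically, a distribution on at most $m+1$ points that preserves all $m$ acceptance probabilities within a factor of $1\pm\epsilon$. The running time is

$$N^{O(1)}\cdot(2w)^{O(w^{1/3}\log^{2/3}(nw/\epsilon))}.$$

The main tool, proved in Section 6, is a small family of linear constraints that controls all $2^w$ unions with relative error. The family depends on the distribution being reduced, and we show that no fixed family can be as small. We also show that exact preservation in time $2^{o(w)}$ would refute the Exponential Time Hypothesis.

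In Section 4 we turn to parallel algorithms. We observe that the random sampling rule of [KK94], run at a higher rate, preserves all unions even though it looks only at single transitions. Thus the ingredients of a polynomial-time approximation scheme for #NFA were already present in 1994. We implement the resulting Monte Carlo algorithm in $O(\log N)$ time, which matches the best bound known for directed reachability. We have not seen a parallel bound for #NFA stated before, although the scheme of [MdC24] could plausibly be run in polylogarithmic time.

Section 5 applies these results to #NFA, to network reliability, and to counting orthogonal pairs of vectors. For the last problem, we extend the range of dimensions with an almost linear-time deterministic approximation from nearly $\log^2 M$ [ChW19] to nearly $\log^3 M$, where $M$ is the number of vectors.

We do not obtain a deterministic polynomial-time algorithm. Our relative guarantee concerns acceptance, not rejection.

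## 2 Nondeterministic automata as constraints

Let $X_1,\dots,X_n$ be independent variables over a finite alphabet $\Sigma$, with given rational probabilities $p_{kb}=\Pr(X_k=b)$. Write $\vartheta$ for their joint distribution. For a measure $\mu$ and a function $f$, let $\mu(f)=\sum_x\mu(x)f(x)$. We identify events with their indicator functions. Logarithms are binary, and $0<\epsilon\le 1/2$.

**Definition 2.1:** *An* automaton of width $w$ *has states $[w]$, a set of start states, a set of accepting states, and a transition relation $R_{kb}\subseteq[w]\times[w]$ for every position $k$ and letter $b$. It accepts a string if some run on that string leads from a start state to an accepting state. A distribution $\zeta$* $\epsilon$-fools *the automaton if $\zeta(Q)\in(1\pm\epsilon)\vartheta(Q)$, where $Q$ is the set of accepted strings.* ∎

An ordinary nondeterministic automaton with $w$ states is the case in which $R_{kb}$ does not depend on $k$.

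For $T\subseteq[w]$, let $H_T$ be the event that a set $E\subseteq[w]$ meets $T$. For a prefix $x$, let $E(x)$ be the set of states reachable on $x$. For a suffix $y$, let $T(y)$ be the set of states from which $y$ can be accepted. Then

$$xy\in Q\iff E(x)\in H_{T(y)}.\tag{1}$$

It is not enough to preserve the probability of reaching each state. Let $\mu_1$ give probability $1/w$ to the set $[w]$ and the rest to the empty set. Let $\mu_2$ be uniform on the singletons. Both contain each state with probability $1/w$, so either could be returned when their average is reduced. Yet $\mu_1(H_{[w]})=1/w$ and $\mu_2(H_{[w]})=1$.

We use basis crashing in the following standard form [KM93].

**Lemma 2.2:** *Suppose we are given a distribution on $M$ points whose probabilities have an $\ell$-bit common denominator, and the values on these points of $C$ zero-one functions, one of which is the constant $1$. In time $M(C+\ell+\log M)^{O(1)}$ we can find a distribution on at most $C$ of the points that gives each function the same expectation. Its probabilities have a common denominator of $\ell+O(C\log 2C)$ bits.*

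**Proof:** Regard each point as a column of $C$ bits. Insert the points one at a time. Maintain nonnegative weights on linearly independent columns, with the same weighted sum as the points inserted so far. If a new column creates a dependency, move the weights along that dependency until one of them vanishes, and delete its column. This restores independence. By Cramer's rule, after each insertion the weights have a common denominator equal to the original one times a determinant of absolute value at most $C!$. ∎

## 3 Sequential constructions

We add one variable at a time and reduce the support after each step, as in [KM93]. By (1), each reduction should nearly preserve every $H_T$. The next lemma supplies constraints that force this. We prove it in Section 6.

**Lemma 3.1:** *Let $\mu$ be a distribution on subsets of $[w]$, and let $0<\eta\le1/2$. There is a family $\mathcal F$ of at most*

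$$D=(2w)^{O(w^{1/3}\log^{2/3}(w/\eta))}$$

*zero-one functions, including the constant $1$, with the following property. If a distribution $\nu$ satisfies $\nu(f)=\mu(f)$ for all $f\in\mathcal F$, then*

$$\nu(H_T)\in(1\pm\eta)\,\mu(H_T)\qquad\text{for every }T\subseteq[w].$$

*Given $\mu$ as a list of $M$ weighted sets, we can construct $\mathcal F$ and evaluate it on these sets deterministically, using $M\cdot D^{O(1)}$ additions and comparisons.*

**Theorem 3.2:** *Given $m$ automata of width $w$, a deterministic algorithm constructs a distribution on at most $m+1$ strings that $\epsilon$-fools all of them, in time $N^{O(1)}(2w)^{O(w^{1/3}\log^{2/3}(nw/\epsilon))}$.*

**Proof:** Put $\eta=\epsilon/2n$, and let $\zeta_0$ be concentrated on the empty string. For $k=1,\dots,n$, proceed as follows.

1. Let $\varrho_k$ be the product of $\zeta_{k-1}$ and the distribution of $X_k$.
2. For each automaton, apply Lemma 3.1 to the distribution of $E(x)$ for $x$ drawn from $\varrho_k$. This yields at most $mD$ functions of the form $x\mapsto f(E(x))$ in all.
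3. Apply Lemma 2.2 to $\varrho_k$ and these functions, obtaining $\zeta_k$.

Fix one automaton. Let $\Phi_k$ be its acceptance probability when the first $k$ letters are drawn from $\zeta_k$ and the others independently from $\vartheta$. Drawing the first $k$ letters from $\varrho_k$ instead gives exactly $\Phi_{k-1}$.

For each fixed suffix, (1) and Lemma 3.1 show that replacing $\varrho_k$ by $\zeta_k$ changes the acceptance probability by a factor in $1\pm\eta$. Averaging over suffixes gives $\Phi_k\in(1\pm\eta)\Phi_{k-1}$. Since $\Phi_0=\vartheta(Q)$ and $\Phi_n=\zeta_n(Q)$,

$$1-\epsilon\le(1-\eta)^n\le\frac{\zeta_n(Q)}{\vartheta(Q)}\le(1+\eta)^n\le1+\epsilon$$

whenever $\vartheta(Q)>0$. If $\vartheta(Q)=0$, every $\Phi_k$ is zero. A last application of Lemma 2.2, to the $m$ acceptance events and the constant $1$, leaves at most $m+1$ points.

Each $\varrho_k$ has at most $|\Sigma|mD$ points. Step $k$ lengthens the common denominator by $O(mD\log 2mD)$ bits, plus the total length of the numbers $p_{kb}$. All numbers therefore have $(ND)^{O(1)}$ bits, and the time bound follows. ∎

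The algorithm chooses new constraints after seeing each $\varrho_k$. It would be simpler to fix them in advance, for instance by preserving all intersections up to some order. This cannot give the same bound, even for constant absolute error.

**Theorem 3.3:** *Let $\mathcal F$ be a family of real functions on the subsets of $[w]$. Suppose that any two distributions that agree on $\mathcal F$ differ by at most $1/3$ on every $H_T$. Then $|\mathcal F|\ge2^{\Omega(\sqrt w)}$.*

**Proof:** Let $U$ be the span of $\mathcal F$ and the constant $1$. By duality, the distance from $H_T$ to $U$ in the maximum norm is the largest value of $\langle\psi,H_T\rangle$ over $\psi\perp U$ with $\|\psi\|_1\le1$. A nonzero such $\psi$ sums to zero. It thus equals $\frac12\|\psi\|_1(\mu-\nu)$ for two distributions that agree on $\mathcal F$, so the distance is at most $1/6$.

Hence some matrix of rank at most $|\mathcal F|+1$ is within $1/6$, in every entry, of the matrix $(H_T(E))_{T,E}$. Every such matrix is known to have rank $2^{\Omega(\sqrt w)}$ [Raz03, KS10]. ∎

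Some error is also necessary.

**Theorem 3.4:** *Unless the Exponential Time Hypothesis fails, no deterministic algorithm running in time $2^{o(w)}$ fools a given automaton of width $w$ exactly, even when the variables are $n\le3w$ unbiased bits.*

**Proof:** Take a 3-CNF formula with $w$ clauses and at most $3w$ variables. Give the automaton one state per clause, and make all states starting and accepting. A run stays in its state and dies on reading a value that satisfies its clause. The formula is satisfiable if and only if $\vartheta(Q)<1$, which we can check by evaluating an exactly fooling distribution. The hypothesis rules out deciding satisfiability in time $2^{o(w)}$ [IPZ01]. ∎

## 4 Constructing small distributions in $\mathcal{RNC}$

We now follow the recursion of [KK94], which builds distributions on the two halves of an interval, multiplies them, and reduces the product. We work with lists of weighted strings whose total weight need not be $1$. Add to the input a one-state automaton that accepts everything.

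For an interval $I$ of positions, an automaton, and sets $S,T$ of its states, let $[S\to T]$ be the set of strings over $I$ on which some run leads from $S$ to $T$. Call $[\{s\}\to\{t\}]$ an *elementary event*. Every $[S\to T]$ is a union of elementary events.

**Definition 4.1:** *A measure $\nu$ on strings over $I$ is* $\alpha$-accurate *if, for every automaton and all $S,T$, the value $\nu([S\to T])$ is within a factor of $e^{\pm\alpha}$ of the probability of $[S\to T]$ under $\vartheta$.* ∎

**Lemma 4.2:** *The product of an $\alpha$-accurate measure and a $\beta$-accurate measure on adjacent intervals is $(\alpha+\beta)$-accurate.*

**Proof:** Fix the left string $x$. Then $xy\in[S\to T]$ if and only if $y\in[S'\to T]$, where $S'$ is the set reachable from $S$ on $x$. So replacing the right measure by the true one costs a factor of $e^{\pm\beta}$. Now fix $y$ and replace the left measure in the same way, using the set of states from which $y$ can lead to $T$. ∎

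The reduction step is the sampling rule of [KK94, Section 6], with its thresholds rounded to powers of two. Its input is a list with weights $y_j$, a family of $C$ events covering the list, and a parameter $\delta$.

**Function** `Thin`

1. For each event $c$ of total weight $b_c>0$, choose a power of two $\tau_c\in[\delta b_c/8,\ \delta b_c]$.
2. For each item $j$, let $\tau(j)=\min\{\tau_c: j\in c\}$.
3. If $y_j\ge\tau(j)$, keep $j$ unchanged. Otherwise, independently, keep it with probability $y_j/\tau(j)$ and give it weight $\tau(j)$.

The next lemma shows that this rule also protects events it was never shown. The argument is the usual one for importance sampling of coverage functions; compare [RY22].

**Lemma 4.3:** *`Thin` keeps at most $8C/\delta$ items in expectation. If $U$ is any union of the given events and $0<\gamma\le1$, then the weight of $U$ changes by a factor in $1\pm\gamma$, except with probability at most $2e^{-\gamma^2/(3\delta)}$.*

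**Proof:** Item $j$ is kept with probability at most $\sum_{c\ni j}y_j/\tau_c$. Summing over $j$ gives $\sum_c b_c/\tau_c\le8C/\delta$.

Let $b_U$ be the old weight of $U$. Each item $j\in U$ lies in some given event $c\subseteq U$, so $\tau(j)\le\delta b_c\le\delta b_U$. The new weight of $U$ has expectation $b_U$. It is a nonnegative constant plus a sum of independent variables in $[0,\delta b_U]$. The Chernoff bound completes the proof. ∎

Since the failure probability is exponentially small in $1/\delta$, a union bound over all $4^w$ pairs $(S,T)$ costs only a factor of $O(w)$ in the size of the list.

**Theorem 4.4:** *There is a randomized CRCW PRAM algorithm that takes $m$ automata of width $w$ and runs in $O(\log N)$ time on $N^{O(1)}$ processors. With probability at least $3/4$, it outputs a distribution on $O(\epsilon^{-2}m\log 2m)$ strings that $\epsilon$-fools all the automata.*

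**Proof:** Put $\gamma=\epsilon/32n$, and form a balanced binary tree on the $n$ positions. At leaf $k$, round each $p_{kb}$ down, with relative error at most $\gamma$, to a sum of $O(\log N)$ powers of two. List the letter $b$ once for each of these powers. This list is $2\gamma$-accurate.

At an internal node, form the product of the two lists below it. Apply `Thin` with the $C\le(m+1)w^2$ elementary events, taking for $\delta$ a power of two just below

$$\frac{\gamma^2}{3\ln(40n(m+1)4^w)}.$$

Let $K=160nC/\delta$. Each surviving item moves to a random cell of an array of length $\Theta(nK^2)$, chosen to be at least $20nK^2$.

Condition on the lists below a node. Each of the following has probability at most $1/20n$:

- Some $[S\to T]$ changes by a factor outside $1\pm\gamma$ (Lemma 4.3 and a union bound).
- More than $K$ items survive (Markov's inequality).
- At most $K$ items survive and two of them collide.

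With probability at least $17/20$, none of these happens at any node. Each of the fewer than $2n$ nodes then contributes error at most $2\gamma$. By Lemma 4.2, the root list is $\epsilon/8$-accurate.

Apply `Thin` once more, using only the $m+1$ acceptance events, with $\delta$ just below $(\epsilon/16)^2/(3\ln(40(m+1)))$. With probability at least $18/20$, this leaves $O(\epsilon^{-2}m\log 2m)$ items and changes each event by a factor in $e^{\pm\epsilon/8}$. Every acceptance event, including the whole space, now has the right weight up to $e^{\pm\epsilon/4}$. After normalization the error is $e^{\pm\epsilon/2}$, which lies within $1\pm\epsilon$.

It remains to show that each level of the tree takes constant time. All arrays have a fixed polynomial length. All weights are powers of two with polynomially bounded exponents, and we store only the exponents. With each string we store its transition relation in every automaton. Concatenating strings, composing relations, adding exponents and taking minima all need constant time on polynomially many processors. A coin of bias $2^{-e}$ is the conjunction of $e$ random bits.

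To find $\tau_c$, let $2^e$ be the largest weight in $c$, and let $B$ be the array length rounded up to a power of two. Items lighter than $2^e/B$ make up at most half of $b_c$, so we ignore them. Write the other weights in unary, in units of $2^e/B$. The number of ones can be estimated within a factor of two by uniform constant-depth circuits [Ajt93, CW24]. This gives a value in $[b_c/4,b_c]$, and hence a valid $\tau_c$.

Setting up these circuits, preparing the leaves and normalizing the output take $O(\log N)$ time in total. ∎

## 5 Algorithmic applications

Taking $\vartheta$ uniform and multiplying $\zeta(Q)$ by $|\Sigma|^n$ gives our results for #NFA. The length $n$ is given in unary.

**Corollary 5.1:** *The number of strings of length $n$ accepted by a nondeterministic automaton with $w$ states can be approximated within a factor of $1\pm\epsilon$*

1. *deterministically, in time $N^{O(1)}(2w)^{O(w^{1/3}\log^{2/3}(nw/\epsilon))}$;*
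2. *with probability at least $3/4$, in $O(\log N)$ time on a CRCW PRAM with $N^{O(1)}$ processors.*

Next consider a directed acyclic graph whose $n$ edges are present independently with given probabilities. Its *reliability* is the probability that $s$ reaches $t$. Feng and Guo [FG24] gave a sequential randomized approximation scheme for this quantity and discuss its reduction to #NFA. A topological order $s=v_1,\dots,v_p=t$ has *width* $w$ if, for every $j$, at most $w$ of the first $j$ vertices have an edge to the remaining ones.

**Corollary 5.2:** *The reliability of any directed acyclic graph can be approximated within the bounds of Corollary 5.1(2). Given a topological order of width $w$, it can be approximated within the bounds of Corollary 5.1(1).*

**Proof:** Read the edges in the order of their heads. While the edges into $v_j$ are being read, the states are $v_j$ and the earlier vertices with an edge into $\{v_j,\dots,v_p\}$. There are at most $w+1$ of them. A run starts at $s$. It may stay at a vertex for as long as that vertex is a state, and it may cross an edge on reading that the edge is present. Some run ends at $t$ exactly when $s$ reaches $t$. For the parallel bound, use the order by number of ancestors, which is computable in $O(\log N)$ time, after deleting the vertices that lie on no path from $s$ to $t$. ∎

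Lemma 3.1 is also useful without automata. Given two lists of $M$ vectors in $\{0,1\}^w$, Chen and Wang [ChW19] deterministically count the orthogonal pairs up to an additive $\epsilon M^2$. For constant $\epsilon$, their algorithm takes time $M^{1+o(1)}$ when $w=o((\log M/\log\log M)^2)$.

**Corollary 5.3:** *The number of non-orthogonal pairs can be approximated deterministically within a factor of $1\pm\epsilon$ in time $M(\log M)^{O(1)}(2w)^{O(w^{1/3}\log^{2/3}(w/\epsilon))}$. In particular, for constant $\epsilon$ and $w=o(\log^3M/(\log\log M)^5)$, the orthogonal pairs can be counted up to $\epsilon M^2$ in time $M^{1+o(1)}$.*

**Proof:** View the vectors as sets, and let $\mu$ be uniform on the first list. Lemmas 3.1 and 2.2, with $\eta=\epsilon$, give a distribution $\nu$ on at most $D$ sets. Output $M\sum_T\nu(H_T)$, where $T$ ranges over the second list. ∎

## 6 Linear constraints for unions

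This section proves Lemma 3.1. We show that each $H_T$ is close to a linear combination of the constraints, with an error that the constraints themselves control.

If all sets had at most $h$ elements, intersections of order about $\sqrt h$ would suffice. This follows from a result of Buhrman, Cleve, de Wolf and Zalka [BCWZ99]; see also [KLS96].

**Fact 6.1:** *For every integer $h\ge1$ and $0<\beta<1/2$, there is a real polynomial $q$ of degree $O(\sqrt{h\log(1/\beta)})$ with $q(0)=0$ and $|q(z)-1|\le\beta$ for $z=1,\dots,h$.*

To deal with large sets, we note that if they carry much weight, then some element is popular among them. If this element belongs to $T$, it settles $H_T$ for every set containing it. If it does not, we can delete it from the universe. The first case can occur only a few times, so there are few possible outcomes, and we can impose constraints for all of them.

Set

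$$\beta=\eta/4,\qquad L=\log(w/\eta),\qquad h=\lceil w^{2/3}L^{1/3}\rceil,\qquad a=\lceil (w/h)\ln(w/\beta)\rceil,$$

and let $d$ be the degree bound in Fact 6.1. Both $a$ and $d$ are $O(w^{1/3}L^{2/3})$. Let $\pi_i$ be the probability under $\mu$ that $i\in E$. For $A,W\subseteq[w]$, define

$$\mathcal L(A,W)=\{E: E\cap A=\emptyset,\ |E\cap W|>h\},$$
$$\mathcal S(A,W)=\{E: E\cap A=\emptyset,\ |E\cap W|\le h\}.$$

Together with $H_A$, these two events partition the subsets of $[w]$. The following procedure takes an element $t$ and a set $P\subseteq[w]$.

**Function** `Shrink`$(t,P)$

1. Set $A\leftarrow\emptyset$ and $W\leftarrow\{i:\pi_i\le\pi_t\}$.
2. While $\mu(\mathcal L(A,W))>\beta\pi_t$:
   - Choose the least $i\in W$ that maximizes $\mu(\{E\in\mathcal L(A,W): i\in E\})$.
   - Remove $i$ from $W$. If $i\in P$, add $i$ to $A$.
3. Return $(A,W)$.

The loop runs at most $w$ times, because $\mathcal L(A,\emptyset)$ is empty. The element $t$ sets the scale of the probabilities. This is what will give a relative error, however small $\mu(H_T)$ may be.

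**Lemma 6.2:** *Let $T\ne\emptyset$, let $t\in T$ maximize $\pi_t$, and let $(A,W)=$ `Shrink`$(t,T)$. Then*

1. *$A\subseteq T\subseteq A\cup W$;*
2. *$\mu(\mathcal L(A,W))\le\beta\,\mu(H_T)$;*
3. *$|A|\le a$;*
4. *`Shrink`$(t,A)$ also returns $(A,W)$.*

**Proof:** Initially $T\subseteq W$, by the choice of $t$. An element that leaves $W$ enters $A$ exactly when it lies in $T$. This gives (1). It also gives (4), since every element examined lies in $T$ if and only if it lies in the final $A$. Part (2) follows from the stopping rule and $\pi_t\le\mu(H_T)$.

For (3), write $\mathcal L$ for the current $\mathcal L(A,W)$, and note that it never grows. Every set in $\mathcal L$ meets $W$, so initially $\mu(\mathcal L)\le\sum_{i\in W}\pi_i\le w\pi_t$. At every iteration,

$$\sum_{i\in W}\mu(\{E\in\mathcal L:i\in E\})=\sum_{E\in\mathcal L}\mu(E)\,|E\cap W|\ge h\,\mu(\mathcal L).$$

The sets containing the chosen element therefore carry at least an $h/w$ fraction of the weight of $\mathcal L$. If that element enters $A$, they all leave $\mathcal L$. After $a$ additions to $A$ we have $\mu(\mathcal L)\le w\pi_te^{-ah/w}\le\beta\pi_t$, and the loop has stopped. ∎

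**Proof of Lemma 3.1:** Put the constant $1$ in $\mathcal F$. For every $t\in[w]$ and every $P$ with $|P|\le a$, compute $(A,W)=$ `Shrink`$(t,P)$ and add to $\mathcal F$

- the event $\mathcal L(A,W)$, and
- the events $\{E\in\mathcal S(A,W): J\subseteq E\}$, for all $J\subseteq[w]$ with $|J|\le d$.

There are at most $1+w(w+1)^a(1+(w+1)^d)$ functions, which is the claimed bound. Each call to `Shrink` makes at most $w+1$ passes over the list, so the bound on the number of operations holds as well.

Let $\nu$ agree with $\mu$ on $\mathcal F$. The case $T=\emptyset$ is trivial, so fix $T\neq\emptyset$ and take $(A,W)$ from Lemma 6.2. By parts (3) and (4), this pair was among those used to build $\mathcal F$. Abbreviate its two events as $\mathcal L$ and $\mathcal S$, and define

$$\phi(E)=H_A(E)+\mathcal S(E)\cdot q(|E\cap T|).$$

The first term equals $1-\mathcal L(E)-\mathcal S(E)$. In the second term, $q(|E\cap T|)$ is a polynomial of degree at most $d$ in the indicators of the events $i\in E$. Thus $\phi$ lies in the span of $\mathcal F$, and $\nu(\phi)=\mu(\phi)$.

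We claim that, for every set $E$,

$$(1-\beta)H_T(E)-\mathcal L(E)\ \le\ \phi(E)\ \le\ (1+\beta)H_T(E).\tag{2}$$

There are three cases.

- If $E$ meets $A$, then it meets $T$, and $\phi(E)=H_T(E)=1$.
- If $E\in\mathcal S$, then $E\cap T\subseteq E\cap W$ by Lemma 6.2(1). Hence $|E\cap T|\le h$, and Fact 6.1 gives $|\phi(E)-H_T(E)|\le\beta H_T(E)$.
- If $E\in\mathcal L$, then $\phi(E)=0$, the left side of (2) is negative, and the right side is nonnegative.

Let $u=\mu(H_T)$ and $v=\nu(H_T)$. Since $\mathcal L\in\mathcal F$, Lemma 6.2(2) gives $\nu(\mathcal L)=\mu(\mathcal L)\le\beta u$. Taking expectations in (2) under both distributions, we obtain

$$(1-\beta)v-\beta u\le\nu(\phi)=\mu(\phi)\le(1+\beta)u,$$
$$(1-2\beta)u\le\mu(\phi)=\nu(\phi)\le(1+\beta)v.$$

Since $\beta\le1/4$, it follows that

$$(1-4\beta)u\le\frac{1-2\beta}{1+\beta}\,u\le v\le\frac{1+2\beta}{1-\beta}\,u\le(1+4\beta)u.$$

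As $4\beta=\eta$, this proves the lemma. ∎

## 7 Conclusion

The constraint-based approach to small sample spaces extends to nondeterministic automata. Random sampling preserves all unions of transitions at a polynomial cost, and so gives a logarithmic-time parallel construction. Basis crashing preserves them if the constraints are fitted to the current distribution, and so gives a deterministic construction that is subexponential in the width when $n$ and $1/\epsilon$ are polynomial in it.

The gap between the two remains large. A DNF formula with $w$ terms is an automaton of width $w$, so a deterministic polynomial-time construction would include a fully polynomial deterministic approximation scheme for DNF counting. A more modest goal is to lower the exponent $1/3$ in Lemma 3.1. Theorem 3.3 does not limit constraints that depend on $\mu$, and any constructive improvement would carry over directly to Theorem 3.2.
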